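# Sharp locking thresholds for nonlinear double-integral observers with periodic input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two double-integral observers of Wang and Shirinzadeh, of orders three and four, are analysed for arbitrary fixed positive gains and a small perturbation parameter ε. Without input, both are globally finite-time stable for every exponent α ∈ (0,1). With a smooth, nonconstant, zero-mean periodic input, their behaviour changes at α = 1/2 and α = 1 − 1/√13, respectively. Below the threshold, the steady-state error of the first integral, maximised over all initial states, tends to zero with ε. Above it, the observer can lock to subharmonics of the input, and the worst steady-state errors of both integrals diverge as ε → 0. Their leading terms are determined, constants included. For the third-order observer with a sinusoidal input, the number of asymptotically stable locked solutions tends to infinity. Above either threshold, a noise of finite duration and vanishing amplitude can lock an exactly initialised observer.

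## 1. Introduction

Inertial navigation and vibration measurement recover velocity and position from acceleration. Plain integration keeps every past error, so practical integrators contain a weak feedback that forgets. The first test of such a device is a periodic acceleration without noise: after a transient, the estimates should be close to the periodic velocity and position.

Wang and Shirinzadeh [1] proposed a family of nonlinear observers for this task, built on the homogeneous feedback of Bhat and Bernstein [4]. Their Hurwitz analysis leaves four members, of which two compute a double integral. With $\lceil y\rfloor^\gamma=|y|^\gamma\operatorname{sign}y$ and $n\in\{3,4\}$, these two are

$$\dot x_i=x_{i+1}\ (i<n),\qquad \varepsilon^{n+1}\dot x_n=-\sum_{i\ne3}k_i\lceil\varepsilon^ix_i\rfloor^{\alpha_i}-k_3\lceil x_3-a(t)\rfloor^{\alpha_3}.\tag{1}$$

The exponents are determined by $\alpha=\alpha_n\in(0,1)$. The states $x_2$ and $x_1$ estimate the first and second integrals of $a$. Related observers and their use on aircraft appear in [2], [3].

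The existing theory does not decide whether (1) passes the test. Proposition 8.1 of [4] gives finite-time stability without input when α is close to 1, and the required closeness depends on the gains, hence on ε. The perturbation bounds of [1], like those available from homogeneous input-to-state stability [5], contain constants whose dependence on ε is not tracked. Moreover, stability without input need not imply entrainment to a periodic input, as examples constructed for that purpose show [6].

The closest work in dynamics concerns forced second-order equations. Undamped equations with sublinear restoring force have subharmonics of large amplitude [7]. Under weak damping, a given resonance survives when its Melnikov function exceeds the loss per period [8], [9]; damping thresholds and basins for the cubic oscillator are studied in [10]. We use this balance. Here, however, the order of the relevant resonance diverges as ε → 0, the equation is singularly perturbed and non-Lipschitz, and an upper bound is needed for all solutions.

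This paper determines when (1) passes the test for the first integral, and the exact size of the failure above the threshold. The linear observer (α = 1) has errors $O(\varepsilon)$ for a sinusoidal input, so one might expect exponents near 1 to be safe. They are the ones that fail. Each time $x_1$ crosses zero, the singularity of $\lceil x_1\rfloor^{\alpha_1}$ transfers energy from the input to a slow error oscillation. Above the threshold, this transfer can exceed the damping.

Section 2 collects notation and background. Section 3 proves the thresholds and the error asymptotics. Section 4 treats stability of the locked solutions and the effect of noise. Section 5 evaluates the formulas, and Section 6 concludes.

## 2. Preliminaries and background

The gains $k_i>0$ are fixed. The exponents of [1] can be written as

$$\alpha_i=\frac{\rho}{r_i},\qquad r_i=\rho+n+1-i,\qquad \rho=\frac{\alpha}{1-\alpha}.$$

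Put $\beta=\alpha_1/\alpha_3=r_3/r_1$. Then $\alpha_2<\beta<1$ and $1+\beta=2r_2/r_1=2\alpha_1/\alpha_2$. The right side of (1) is continuous and sublinear, so all solutions are global. Uniqueness is not assumed.

*Assumption 1:* $a=\ddot f$, where $f\in C^n$ is nonconstant, $P$-periodic and of zero mean.

*Definition 1:* With $e=x_1-f$, the worst steady-state errors are

$$\mathcal E_1=\sup\,\limsup_{t\to\infty}|e(t)|,\qquad \mathcal E_2=\sup\,\limsup_{t\to\infty}|\dot e(t)|,$$

where the suprema are over all solutions of (1).

The input enters our formulas through

$$M(\theta)=\beta\int_{-\infty}^{\infty}|y|^{\beta-1}f(\theta+y)\,dy,\qquad M_q(\theta)=\frac1{2q}\sum_{j=0}^{2q-1}(-1)^jM\Big(\theta+\frac{jP}{2q}\Big),\qquad \Lambda=\sup_{q\ge1}\max_\theta M_q(\theta).$$

The improper integral converges uniformly. It multiplies a harmonic of frequency Ω by $2\Gamma(1+\beta)\cos(\pi\beta/2)|\Omega|^{-\beta}\neq0$. The function $M_q$ retains the harmonics of $M$ whose order is an odd multiple of $q$. Hence $0<\Lambda<\infty$. Define also

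$$\lambda=\Big(\frac{k_1}{k_3}\Big)^{1/\alpha_3}\varepsilon^\beta,\qquad \kappa=\frac{k_2}{k_1}\Big(\frac{k_1}{k_3}\Big)^{\alpha_2/(2\alpha_3)}\varepsilon^{3\alpha_2/2},\qquad D=\frac1{\alpha_3}\Big(\frac2{1+\beta}\Big)^{\alpha_2/2}\frac{\pi\alpha_2/2}{\sin(\pi\alpha_2/2)},$$

$$v_*=\Big(\frac{\lambda\Lambda}{\kappa D}\Big)^{1/(2-\beta)}=\text{const}\cdot\varepsilon^{-\nu},\qquad \nu=\frac{3\alpha_2/2-\beta}{2-\beta}<\frac12.\tag{2}$$

For $0<\gamma<1$, both $\phi(y)=\lceil y\rfloor^\gamma$ and $\phi(y)=|y|^\gamma$ satisfy

$$|\phi(y)-\phi(y_0)|\le2\min\{|y-y_0|^\gamma,\ |y_0|^{\gamma-1}|y-y_0|\}.\tag{3}$$

*Poincaré–Miranda theorem [11]:* A continuous map Φ from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each $\Phi_i$ has opposite signs on the two faces orthogonal to the $i$th axis.

*Lemma 1:* For each $\eta>0$ there is a finite set of even integers such that, for every τ, some $J$ in this set satisfies

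$$\max_\theta\frac1J\sum_{j=0}^{J-1}(-1)^jM(\theta+j\tau)<\Lambda+\eta.$$

*Proof:* If $\tau/P$ is irrational, the averages tend to zero uniformly in θ by equidistribution. Otherwise let $m$ be the reduced denominator of $\tau/P$. For odd $m$, the sum with $J=2m$ vanishes. For even $m$, the average with $J=m$ equals $M_{m/2}(\theta)$. The strict inequality is an open condition on τ, and $\mathbb R/P\mathbb Z$ is compact. ∎

## 3. Thresholds and steady-state errors

*Theorem 1:* Let Assumption 1 hold. Put $\alpha_*=1/2$ for $n=3$ and $\alpha_*=1-1/\sqrt{13}$ for $n=4$. As ε → 0, the following statements hold.

(i) If $\alpha<\alpha_*$, then $\mathcal E_2\to0$.

(ii) If $\alpha>\alpha_*$, then $v_*\to\infty$ and

$$\mathcal E_2=(1+o(1))\,v_*,\qquad \mathcal E_1=(1+o(1))\Big(\frac{(1+\beta)v_*^2}{2\lambda}\Big)^{1/(1+\beta)}.$$

These values are attained asymptotically by periodic solutions, and the number of periodic solutions tends to infinity.

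(iii) If $\alpha=\alpha_*$, then $\mathcal E_2$ stays bounded. If also $k_2$ is small enough, given $f$, $k_1$ and $k_3$, then $\liminf\mathcal E_2>0$.

*Proof:* Substitution in (2) gives

$$\nu=\frac{(\rho-1)(\rho+4)}{2(\rho+2)(\rho+5)}\quad(n=3),\qquad \nu=\frac{\rho^2+2\rho-12}{2(\rho+3)(\rho+6)}\quad(n=4).\tag{4}$$

Thus ν has the sign of $\alpha-\alpha_*$.

Fix $v_0>0$. Below, $o(\cdot)$ refers to ε → 0. All estimates are uniform in the scale $v\ge v_0$, the starting time $t_0$ and the solution.

**Step 1: Coordinate transformation.** Put

$$A=(v^2/\lambda)^{1/(1+\beta)},\qquad T=A/v,\qquad b=A^{-1}T^{-\beta}=\lambda v^{\beta-2},$$

$$t=t_0+Ts,\qquad X=x_1/A,\qquad F=f/A,\qquad Y=X-F,\qquad W=Y'',$$

where a prime denotes $d/ds$. Then

$$T=\text{const}\cdot\varepsilon^{-1/2}(\varepsilon^{1/2}v)^{1/r_2},\tag{5}$$

so $T\to\infty$ and $A\to\infty$. Division of (1) by $k_1(\varepsilon A)^{\alpha_1}$ gives

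$$h^nX^{(n)}+\bar k\lceil h^3X'''\rfloor^\alpha+\lceil W\rfloor^{\alpha_3}=g,\qquad g=-\lceil X\rfloor^{\alpha_1}-\kappa\lceil X'\rfloor^{\alpha_2}.\tag{6}$$

Here $h=\text{const}\cdot\varepsilon^{3/2}$, so $\kappa\asymp h^{\alpha_2}$. The constant $\bar k$ is zero for $n=3$ and positive for $n=4$. None of $h,\kappa,\bar k$ depends on $v$. Since $r_2>n-1$, (5) gives

$$F=O(1/A),\qquad F^{(j)}=T^{j-1}f^{(j)}/v=O(h^{-(j-1)/3}),\quad 1\le j\le n.\tag{7}$$

In particular $h^nF^{(n)}=O(h^2)$. Steps 2–4 allow an arbitrary error $O(h^2)$ in (6). For fixed ε, they therefore also apply to sufficiently close uniform approximations of (1).

**Step 2: The fast variables.** Let $\Psi(y)=\lceil y\rfloor^{1/\alpha_3}$, which is a $C^1$ function. Put $Z=h^2W'$ for $n=4$ and $Z=0$ for $n=3$, and let $\ell=h^{2-\alpha}\log^2h$. Suppose that $|Y|,|Y'|,|W|,|Z|\le R$ on an interval $I=[s',s'']$ of length at most ℓ. We prove two claims for small ε.

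(a) If these four quantities are at most 2 at $s'$, they are at most $R_0$ on $I$, where $R_0$ does not depend on $R$.

(b) If $|I|=\ell$, then $W-\Psi(g)=o(\kappa)$ and $Z=o(\kappa)$ at $s''$.

We have $\ell=o(h)$. Also $\ell^{\alpha_1}=o(\kappa)$, because $2-\alpha=1+1/r_n>1+1/r_2=\alpha_2/\alpha_1$. By (3) and (7), each term of $g$ therefore has oscillation $o(\kappa)$ on $I$.

For $n=3$, (6) reads $h^3W'=g(s'')-\lceil W\rfloor^{\alpha_3}+o(\kappa)$. The slope of $\lceil\cdot\rfloor^{\alpha_3}$ is bounded below on bounded sets. Hence

$$|W(s)-\Psi(g(s''))|\le e^{-c(s-s')/h^3}|W(s')-\Psi(g(s''))|+o(\kappa),$$

which gives both claims.

For $n=4$, fix γ with $\alpha_2<\gamma<\min\{\alpha,2\alpha_1\}$ and put $\zeta=h^\gamma$. Then $h^\alpha\ll\zeta\ll\kappa$. We construct an absolutely continuous $\tilde g$ on $I$ and a function $G\ge0$ with

$$|\tilde g-g|=o((h\zeta)^\alpha),\qquad h^2|\tilde g'|\le o((h\zeta)^\alpha)+h^2G,\qquad \int_IG=o(\kappa).\tag{8}$$

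If $X''$ has no zero in $I$, each term of $g$ has at most two monotone pieces, and we take $\tilde g=g$, $G=|g'|$.

Otherwise $|X''|\le C$ on $I$, since $F''$ has oscillation $O(h^{-2/3}\ell)$. We then modify the two terms of $g$ as follows.

- Replace $\lceil\cdot\rfloor^{\alpha_2}$ by its linear interpolant on $[-h^2,h^2]$. The change in this term of $g$, and $h^2$ times its new derivative, are $O(h^{3\alpha_2})$.
- If $X'$ has no zero in $I$, keep $\lceil X\rfloor^{\alpha_1}$, which is monotone, and let $G$ be the modulus of its derivative.
- If $X'$ has a zero, then $|X'|\le C\ell$. Interpolate $\lceil\cdot\rfloor^{\alpha_1}$ linearly on $[-h^2\ell,h^2\ell]$. The change, and $h^2$ times the new derivative, are $O((h^2\ell)^{\alpha_1})$.

The identities $3\alpha_2=\alpha(1+2\alpha_2)$ and $(4-\alpha)\alpha_1=\alpha(1+2\alpha_1)$ now give (8).

Since $h^3F'''=O(h^{7/3})=o(h\zeta)$, equation (6) becomes

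$$h^2W'=Z,\qquad h^2Z'=-\bar kh^\alpha\lceil Z\rfloor^\alpha-(\lceil W\rfloor^{\alpha_3}-\tilde g)+o((h\zeta)^\alpha).$$

Put

$$w=W-\Psi(\tilde g),\qquad Q=\int_{\Psi(\tilde g)}^W(\lceil y\rfloor^{\alpha_3}-\tilde g)\,dy,\qquad U^2=\tfrac12Z^2+Q.$$

Then $cw^2\le Q\le w(\lceil W\rfloor^{\alpha_3}-\tilde g)$. Differentiation gives

$$h^2(U^2)'\le-\bar kh^\alpha|Z|^{1+\alpha}+\big(o((h\zeta)^\alpha)+Ch^2G\big)U,\qquad h^2(wZ)'\le Z^2-Q+C(h^\alpha+h^2G)U.$$

On $\{U\ge\zeta\}$ we add a cross term, as in [12], and set $\tilde U^{3-\alpha}=U^{3-\alpha}+\tfrac14\bar kh^\alpha wZ$. There $\tilde U=(1+o(1))U$. Using $U^{1-\alpha}|Z|^{1+\alpha}\ge Z^2/2$ and $h^\alpha=o(\zeta)$, we get

$$h^2(\tilde U^{3-\alpha})'\le-\big(\tfrac14\bar k-o(1)\big)h^\alpha U^2+Ch^2GU^{2-\alpha}.$$

As $U$ is bounded, $\tilde U'\le-ch^{\alpha-2}\tilde U+CG$ on that set. Therefore

$$U(s)\le2\zeta+2U(s')e^{-ch^{\alpha-2}(s-s')}+o(\kappa),\qquad s\in I.$$

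This proves (b). It also proves (a), since $Q$ is coercive in $W$, uniformly for $|\tilde g|\le3$.

**Step 3: The slow variables.** Define

$$u(t)^2=\dot e^2+\frac{2\lambda}{1+\beta}|e|^{1+\beta},\qquad H=\frac{Y'^2}2+\frac{|Y|^{1+\beta}}{1+\beta}=\frac{u^2}{2v^2}.$$

Call $v\ge v_0$ *admissible* at a given time if, at scale $v$, we have $H\le1/2$ and $|W|,|Z|\le2$ at that time. The bound on $H$ gives $|Y'|\le1$ and $|Y|\le\bar y:=((1+\beta)/2)^{1/(1+\beta)}<1$.

Let $v$ be admissible at $t_0$ and fix $L>0$. Consider the solution for $s\le L$, until one of the four quantities of Step 2 reaches $R=R_0+3$. By (a), this does not happen on $[0,\ell]$. Afterwards, (b) and a first-order expansion of Ψ give

$$W=-\lceil Y+F\rfloor^\beta-\frac\kappa{\alpha_3}|Y|^{\beta-\alpha_1}\lceil Y'+F'\rfloor^{\alpha_2}+o(\kappa),\qquad Z=o(1).\tag{9}$$

Hence $H=H(0)+o(1)$ and $|W|\le\bar y^\beta+o(1)<1$, so the level $R$ is never reached. Thus (9) holds on $[\ell,L]$, and $H=H(0)+o(1)$ on $[0,L]$.

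For a fixed state, $W\propto v^{-r_3/r_2}$, and $Z\propto v^{-r_4/r_2}$ when $n=4$. Halving $v$ therefore multiplies them by less than 2. Let $N(t)$ be the least admissible scale and let $\bar u=\max\{u,v_0\}\le N$. Taking $v=N(t_0)$, we obtain

$$N(t)\le\max\{N(t_0)/2,\ \bar u(t)\},\qquad t_0+\ell T\le t\le t_0+T.$$

Since $N\ge v_0$, it cannot halve indefinitely, so $N=\bar u$ at some time $t_0$. On the following interval $\bar u>N(t_0)/2$, so $N=\bar u$ there too. Restarting repeatedly from $t_0+T/2$ shows that **on every solution, $\max\{u(t),v_0\}$ is admissible for all large $t$.**

**Step 4: Energy balance.** Suppose that $v=u(t_0)$ is admissible. Let $Y_0$ solve $Y_0''+\lceil Y_0\rfloor^\beta=0$ with the initial values of $Y$. It has amplitude $\bar y$ and a period that we denote by $2S$. Its zeros are simple, so $|Y_0|^{\beta-1}$ is integrable. Equations (3), (9) and Gronwall's inequality give

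$$\|Y-Y_0\|_{C^1[0,L]}=O(1/A+\kappa).\tag{10}$$

In particular, a *peak*, meaning a time with $\dot e=0$ and $e>0$, occurs before $s=3S$.

Now let $t_0$ be a peak and fix an even integer $J$. By (9) and (10), $Y'$ has a unique zero $s_*$ near $JS$, and it is simple. Before it, $Y$ has exactly $J$ zeros $s_0<\dots<s_{J-1}$, with $Y'(s_j)=-(-1)^j+o(1)$. Put $\tau=ST$, $\theta_j=t_0+Ts_j$ and $t_*=t_0+Ts_*$. Then

$$\theta_j=t_0+(j+\tfrac12)\tau+O(1/v+\kappa T),\qquad t_*=t_0+J\tau+O(1/v+\kappa T).\tag{11}$$

Uniformly over functions ψ with bounded supremum and Lipschitz constant, we have

$$\int_0^{s_*}\beta|Y|^{\beta-1}\psi(s)f(t_0+Ts)\,ds=T^{-\beta}\Big[\sum_j\psi(s_j)M(\theta_j)+o(1)\Big].\tag{12}$$

To see this, let $d$ be the distance from $s$ to $\{s_j\}$. The factor $|Y|^{\beta-1}\psi$ is $O(d^{\beta-1})$, and its derivative is $O(d^{\beta-2})$. Since $f$ has a bounded primitive, integration by parts bounds the contribution of $\{d>L'/T\}$ by $CT^{-\beta}L'^{\beta-1}$. On the remaining intervals substitute $s=s_j+y/T$. Letting ε → 0 and then $L'\to\infty$ proves (12).

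We integrate $H'=Y'(W+\lceil Y\rfloor^\beta)$ using (9). The interval $[0,\ell]$ contributes $o(\kappa)$. Next,

$$\big|\lceil Y+F\rfloor^\beta-\lceil Y\rfloor^\beta-\beta|Y|^{\beta-1}F\big|\le C\min\{A^{-1}|Y|^{\beta-1},A^{-2}|Y|^{\beta-2}\}.$$

The integral of the right side is $O(A^{-1-\beta})=O(bv^{-\beta})$. The term linear in $F$ is evaluated by (12) with $\psi=Y'$.

In the damping term, we replace $Y$ by $Y_0$ and average over the rapid phase of $F'=\dot f/v$. Uniform continuity justifies both operations. The loss is $\kappa(JD_v+o(1))$, where

$$D_v=\frac1{2\alpha_3P}\int_{-\bar y}^{\bar y}\!\int_0^P|y|^{\beta-\alpha_1}\Big(\lceil\dot f/v+p\rfloor^{\alpha_2}-\lceil\dot f/v-p\rfloor^{\alpha_2}\Big)dt\,dy,\qquad p=\big(1-|y/\bar y|^{1+\beta}\big)^{1/2}.$$

This is positive and continuous in $1/v\in[0,1/v_0]$, so $\inf_{v\ge v_0}D_v>0$. At $1/v=0$, the substitution $z=|y/\bar y|^{1+\beta}$ gives a beta integral with value $D$. Altogether,

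$$\frac12\Big(\frac{u(t_*)^2}{v^2}-1\Big)=b\Big[\sum_j(-1)^jM(\theta_j)+O(v^{-\beta})+o(1)\Big]-\kappa\big[JD_v+o(1)\big].\tag{13}$$

For small ε, the $O$-constants in (10), (11) and (13) do not depend on the gains. Note also that

$$\frac b\kappa=\frac D\Lambda\Big(\frac{v_*}v\Big)^{2-\beta},\qquad \kappa T=\frac\kappa b\cdot\frac1{vT^\beta}.\tag{14}$$

**Step 5: Upper bounds.** Let $\bar v\ge2v_0$. Suppose that each peak with admissible $v=u(t_0)>\bar v$ satisfies $u(t_*)\le(1-c\kappa)v$ for some $J$ in a fixed finite set. By Step 3, $u$ changes only by a factor $1+o(1)$ between these peaks, and before the first of them. At large times, every excursion of $u$ above $\bar v$ must then end. Once $u\le\bar v$, it stays below $(1+o(1))\bar v$. Hence

$$\mathcal E_2\le(1+o(1))\bar v,\qquad \mathcal E_1\le(1+o(1))\,\bar yA(\bar v).\tag{15}$$

If $\alpha<\alpha_*$, then $v_*\to0$, so $b/\kappa\to0$ uniformly for $v\ge v_0$. By (13) with $J=2$, we may take $\bar v=2v_0$. Since $v_0$ is arbitrary, (i) follows.

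From now on $v_0=1$. By (13) and (14), there is a $K\ge2$, independent of the gains, such that $J=2$ gives a decrease whenever $v\ge K\max\{v_*,1\}$. This proves the boundedness in (iii).

Suppose next that $v_*\ge V$, with $V$ large, and that $v_*/3\le v\le Kv_*$. Then $\kappa T=o(1)$ by (14). Equations (11) and (13) give

$$\frac1{2J\kappa D}\Big(\frac{u(t_*)^2}{v^2}-1\Big)=\Big(\frac{v_*}v\Big)^{2-\beta}\frac1{J\Lambda}\sum_{j=0}^{J-1}(-1)^jM\big(t_0+(j+\tfrac12)\tau\big)-1+\mathrm{err}.\tag{16}$$

For fixed $J$, the error is arbitrarily small if first $V$ is taken large, independently of the gains, and then ε is taken small.

Fix $\delta\in(0,1/8)$, and choose η with $(1+\delta)^{\beta-2}(1+\eta/\Lambda)<1$. With $J$ from Lemma 1, the right side of (16) is at most $-c$ for $v\ge(1+\delta)v_*$. Thus (15) holds with $\bar v=(1+\delta)v_*$.

**Step 6: Locked solutions.** Choose $q$ and $\theta_+$ with $M_q(\theta_+)>(1-\delta)^{2-\beta}\Lambda$. Put $\theta_-=\theta_++P/(2q)$, so that $M_q(\theta_-)=-M_q(\theta_+)$. Take $J=2q$.

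For integers $m$, put $\tau_m=(m+\frac1{2q})P$ and define $v_m$ by $\tau(v_m)=\tau_m$. By (5), consecutive $v_m$ of order $v_*$ have ratio $1+O(1/T)$. Fix any $m$ with $v_*/2\le v_m\le(1-2\delta)v_*$, and consider the box

$$\theta\in[\theta_+,\theta_-],\qquad \tau\in[\tau_m-\eta',\tau_m+\eta'],\qquad W(0)\in[-2,2],\qquad Z(0)\in[-2,2].$$

The last coordinate is omitted for $n=3$. A point of the box determines $v\in[v_*/3,(1-\delta)v_*]$ and a peak at $t_0=\theta-\tau_m/2$ with $u(t_0)=v$.

Replace the powers in (1) by close Lipschitz approximations. Then

$$\Phi=\big(u(t_*)-v,\ \ t_*-t_0-2q\tau_m,\ \ W(s_*)-W(0),\ \ Z(s_*)-Z(0)\big)$$

is continuous on the box. Choose $\eta'$ small, then $V$ large, then ε small. The signs on the faces are as follows.

- By (16), $\Phi_1>0$ at $\theta=\theta_+$ and $\Phi_1<0$ at $\theta=\theta_-$.
- By (11), $\Phi_2$ has the sign of $\tau-\tau_m$ on the two τ-faces.
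- By Step 3, $|W(s_*)|,|Z(s_*)|<1$, so each remaining component has opposite signs on its faces.

The Poincaré–Miranda theorem gives a zero of Φ. The corresponding solution returns to its initial state after time $2q\tau_m=(2qm+1)P$, so it is periodic. The Arzelà–Ascoli theorem removes the approximation and gives a periodic solution of (1) that starts in the box and satisfies $\Phi=0$.

By (10), this solution has $\max|\dot e|=(1+o(1))v_m$ and $\max|e|=(1+o(1))\bar yA(v_m)$. The zeros of $e$ have density $1/\tau_m$, so different $m$ give different solutions. The number of available $m$ tends to infinity, and the largest $v_m$ is $(1-2\delta+o(1))v_*$.

In case (ii), $v_*\to\infty$ and δ is arbitrary, so these bounds and Step 5 give the asymptotics. In case (iii), $v_*$ is independent of ε and proportional to $k_2^{-1/(2-\beta)}$. Hence $v_*\ge V$ when $k_2$ is small. ∎

*Corollary 1:* Let $a\equiv0$. For both observers, every $\alpha\in(0,1)$ and all positive gains, the origin of (1) is globally finite-time stable when ε is small enough.

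*Proof:* With $F=0$, equation (6) does not contain $v$. Steps 2–4 hold for all $v>0$, with $D_v=D$ and without the terms in $1/A$ and $b$. The least admissible scale $N$ is now a homogeneous norm of the state. By Step 3 and (13), it is halved within time $C\kappa^{-1}T(N)$, and meanwhile it stays below $CN$. Since $T(N)\propto N^{1/r_2}$, the successive times form a convergent series. ∎

## 4. Stability and robustness analysis

The locked solutions would matter less if they were all unstable. For the third-order observer with a sinusoidal input, errors arbitrarily close to the worst case, in relative terms, occur on open sets of initial states.

*Theorem 2:* Let $n=3$, $\alpha>1/2$ and $f=B\sin\Omega t$ with $B,\Omega>0$. Fix $\xi\in(1/2,1)$ and an integer $m_0\ge1$. For all small ε, system (1) has at least $m_0$ locally asymptotically stable periodic solutions with $\max|\dot e|=(\xi+o(1))v_*$.

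*Proof:* Here $M=M_1=\Lambda\sin\Omega\theta$. Use Step 6 with $q=1$, $\theta_+=P/4$, $1-2\delta>\xi$, and indices $m$ such that $v_m/v_*\to\xi$. From $\Phi=0$, (11) and (16), we obtain $\tau=\tau_m+o(1)$ and $\theta\to\bar\theta$, where

$$M(\bar\theta)=\xi^{2-\beta}\Lambda,\qquad M'(\bar\theta)<0.$$

Since $0<\nu<1/2$, equations (5), (10) and (14) give

$$\mu:=v/T\to0,\qquad T\le Ch^{-1/3},\qquad \kappa\asymp b,\qquad \kappa T\to0,\qquad \|Y-Y_0\|_{C^1}=o(1/T).$$

By periodicity, (9) holds for all $s$. The formal variational equation of (6) is

$$\mathcal Ly:=h^3y'''+c_3y''+\kappa c_2y'+c_1y=0,\tag{17}$$

with $c_1=\alpha_1|X|^{\alpha_1-1}$, $c_2=\alpha_2|X'|^{\alpha_2-1}$ and $c_3=\alpha|W|^{\alpha-1}$. All three coefficients are bounded below by a positive constant. Norms $\|\cdot\|_1$ are taken over one period $[0,s_*]$.

**Step 1: Integrability of the coefficients.** Since $X\to Y_0$ in $C^1$, we have $\|c_1\|_1\le C$.

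To bound $c_2$, we choose $m$ so that $x_2$ has no near-tangential zeros. We know that $\dot e=vY_0'+o(\mu)$. The extrema of $Y_0$ occur at times congruent to $\bar\theta-P/4+o(1)$ modulo $P/2$. The equality $v|Y_0'|=B\Omega$ holds at time distance $\sigma(v)$ from them, where

$$\sigma\sim B\Omega\bar y^{-\beta}/\mu\to\infty,\qquad v\,d\sigma/dv\sim(1/r_2-1)\sigma.$$

Consecutive $v_m$ change σ by $O(1/v)$, while a relative change $o(1)$ of $v$ suffices to move σ by $P$. We can therefore select $m_0$ consecutive indices, with $v_m/v_*\to\xi$, for which the instants with $v|Y_0'|=B\Omega$ stay at distance at least $c$ from $(P/2)\mathbb Z$. The points of this lattice, which we call nodes, are the extrema of $\dot f$.

The zone $v|Y_0'|\le2B\Omega$ is covered by $O(1/\mu)$ cells of radius $P/4$ centred at nodes. At a node whose distance from the nearest such instant is $d$, we have $|x_2|\ge\Delta:=c\mu d$. At time distance $y$ from that node, $|\ddot f|\asymp y$ and $\ddot e=O(\mu)$. Hence, for a small $c'>0$,

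$$|x_2|\ge\Delta/2\quad(y\le c'\sqrt\Delta),\qquad |\dot x_2|\ge c\sqrt\Delta\quad(y\ge c'\sqrt\Delta).$$

Each cell thus contributes at most $C\Delta^{-1/2}$ to $\int|x_2|^{\alpha_2-1}dt$. The sum over the cells is $O(1/\mu)$, which contributes $O(v^{-\alpha_2})$ to $\|c_2\|_1$. Outside the zone, $|X'|\ge|Y_0'|/3$, and $Y_0'$ has simple zeros. Therefore $\|c_2\|_1\le C$.

Next, $W$ can vanish only near a zero of $Y_0$. Consider a downward crossing; the other case is symmetric. Write (6) as $h^3W'=\hat g-\lceil W\rfloor^\alpha$, where $\hat g=g-h^3F'''$. Since $\kappa X''=o(1)$ and $h^3F''''=o(1)$, we have $\hat g'\ge c$ on a fixed neighbourhood of the crossing. Also $W<0$ at its left end.

Suppose that $W(s')=W'(s')=0$ in this neighbourhood. Then $\hat g(s)\le-c|s-s'|$ for $s<s'$, and $W$ cannot reach zero before $s'$. The inequality $h^3W'\le|W|^\alpha$ gives $|W|^\alpha=O(|s-s'|^\rho)$ for fixed ε. As $\rho>1$, it follows that $W'<0$ just before $s'$, which is impossible. So the zeros of $W$ are simple and $c_3$ is integrable.

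The difference between any solution and the periodic one satisfies (17) with difference quotients as coefficients. By (3), these are bounded by $2c_i/\alpha_i$. Gronwall's inequality and dominated convergence show that an initial difference $\mathbf y$ becomes $\mathcal M\mathbf y+o(|\mathbf y|)$ after one period. Here $\mathcal M$ is the monodromy matrix of (17), in the coordinates $(y,y',h^3y'')$. It remains to show that its eigenvalues lie inside the unit circle.

**Step 2: The limit of $\mathcal M$.** Consider the adjoint system

$$\psi_0'=c_1\psi_2,\qquad \psi_1'=-\psi_0+\kappa c_2\psi_2,\qquad h^3\psi_2'=c_3\psi_2-\psi_1,$$

with $|\psi(s_*)|=1$. It satisfies $(\psi_0y+\psi_1y'+h^3\psi_2y'')'=\psi_2\mathcal Ly$.

Solving the third equation backwards gives $|\psi_2(s)|\le1+C\sup_{[s,s_*]}|\psi_1|$. Thus ψ is bounded by Gronwall's inequality, and $\psi_1$ is a uniformly Lipschitz function plus $O(\kappa)$.

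For $s\le s_*-h^2$, the value $\psi_2(s)$ is a weighted average of $\psi_1/c_3$ over $[s,s+h^2]$, up to $O(e^{-c/h})$. On that interval, $W=-\lceil X(s)\rfloor^\beta+O(\kappa)$. By (3) and $\alpha\beta=\alpha_1$,

$$\psi_2=\alpha^{-1}|X|^{\beta-\alpha_1}\psi_1+O(\min\{1,\kappa|X|^{-\alpha_1}\}).$$

Moreover $\big\||X|^{\beta-1}-|Y|^{\beta-1}\big\|_1=O(A^{-\beta})$, as one sees by splitting at $|Y|=C/A$. Consequently,

$$\big\|c_1\psi_2-\beta|Y|^{\beta-1}\psi_1\big\|_1=O(\kappa|\log\kappa|+A^{-\beta})=o(T^{-\beta}).\tag{18}$$

So $\psi_1$ converges to a solution of $y''+\beta|Y_0|^{\beta-1}y=0$, and $\psi_0$ converges to minus its derivative. This equation has the solutions $Y_0'$ and $r_1Y_0-sY_0'$. The rows of $\mathcal M$ are the values $\psi(0)$ for the unit terminal vectors. Therefore

$$\mathcal M\to\begin{pmatrix}1&0&0\\ \chi&1&*\\0&0&0\end{pmatrix},\qquad \chi=2S\bar y^{\beta-1}/r_1>0.\tag{19}$$

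Two eigenvalues $z_1,z_2$ tend to 1, and the third tends to 0.

**Step 3: $(1-z_1)(1-z_2)>0$.** Differentiation of (6) gives

$$\mathcal L(Y')=-c_1F'-\kappa c_2F''-h^3F''''.$$

The last two terms have $L^1$ norms $O(\kappa T/v)$ and $O(h^2/v)$. Both are $o(bT)$, since $bT=T^{-\beta}/v$. Put

$$\mathbf p=(Y',Y'',h^3Y''')(0)=(0,-\bar y^\beta,0)+o(1).$$

Use the periodicity of $Y'$, equation (18), and (12) with $\dot f$ in place of $f$. This gives

$$\psi(s_*)\cdot(I-\mathcal M)\mathbf p=\int_0^{s_*}\psi_2\mathcal L(Y')\,ds=-bT\Big[\sum_{j=0}^1\psi_1(s_j)M'(\theta_j)+o(1)\Big].$$

Thus $(I-\mathcal M)\mathbf p=O(bT)$. For $\psi(s_*)=(1,0,0)$ we have $\psi_1\to Y_0'/\bar y^\beta$. Hence the first component of $(I-\mathcal M)\mathbf p$ is $2bT\bar y^{-\beta}(M'(\bar\theta)+o(1))$. Applying $I-\mathcal M$ to the basis $(1,0,0),\ \mathbf p,\ (0,0,1)$ and using (19), we find

$$\det(I-\mathcal M)=-2\chi\bar y^{-2\beta}bT\,\big(M'(\bar\theta)+o(1)\big)>0.$$

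**Step 4: $z_1z_2<1$.** We use the second compound equation [13]. Let $y,\tilde y$ be real solutions of (17) that span the invariant plane of $z_1,z_2$. Put $w_{ij}=y^{(i)}\tilde y^{(j)}-y^{(j)}\tilde y^{(i)}$. Each $w_{ij}$ is multiplied by $z_1z_2$ over one period, and

$$w_{01}'=w_{02},\qquad h^3w_{02}'=h^3w_{12}-c_3w_{02}-\kappa c_2w_{01},\qquad h^3w_{12}'=-c_3w_{12}+c_1w_{01}.$$

The function $w_{01}$ is not identically zero, so we normalise $\max_{[0,s_*]}|w_{01}|=1$.

Suppose that $z_1z_2\ge1$. Then $|w_{ij}|'$ has a nonnegative integral over a period. The third equation gives $\|w_{12}\|_1=O(1)$, and then the second gives $\|w_{02}\|_1=O(\kappa)$. After a change of sign, $w_{01}=1+O(\kappa)$.

The same argument applied to the positive part gives $\|(w_{02})_+\|_1=O(h^3)$. Since $\int w_{02}=(z_1z_2-1)w_{01}(0)\ge0$, it follows that $\|w_{02}\|_1=O(h^3)$.

Test the second equation against a fixed nonnegative bump function supported away from the zeros of $Y_0$, where $c_3$ is bounded. The result is $\kappa=O(h^3)$, a contradiction.

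By Steps 3 and 4, the numbers $z_1,z_2$ are either complex conjugates of modulus less than 1, or both lie in $(0,1)$. ∎

In [1] the observer starts from exact initial values. This does not protect it in the presence of noise.

*Corollary 2:* Let Assumption 1 hold, with $n\in\{3,4\}$ and $\alpha>\alpha_*$. Fix any $x_1(0),x_2(0)$, and let $x_i(0)=f^{(i-1)}(0)$ for $i\ge3$. Take any periodic solution constructed in Step 6 of Theorem 1. There is a continuous noise $d$ on $[0,\infty)$, vanishing for $t\ge T$ and with $\sup|d|\to0$ as ε → 0, such that the observer with input $a+d$ has a solution from these initial values that equals the periodic one for $t\ge T$.

*Proof:* Let $e_*$ be the error of the periodic solution. Let φ be a fixed smooth function equal to 0 near $s=0$ and to 1 for $s\ge1$. Put

$$e(t)=\big(1-\varphi(t/T)\big)\big(e(0)+\dot e(0)t\big)+\varphi(t/T)e_*(t),$$

and solve (1), with $a+d$ in place of $a$, for $d$. In (6), this replaces $W$ by $W-dT/v$. By (7) and (9), $W$ and all other terms of (6) are bounded. Hence $|d|\le Cv/T$, which tends to zero by (5) because $\nu<1/2$. ∎

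*Remark 1:* For $a=\cos t$, the initial values of [1] are covered by Corollary 2. Therefore, for these two observers with $\alpha>\alpha_*$, the constant $L$ in the robustness bound of [1, Theorem 2] cannot be independent of ε.

## 5. Computational analysis

Above the threshold, $\mathcal E_2\asymp\varepsilon^{-\nu}$ and $\mathcal E_1\asymp\varepsilon^{-\nu_1}$, where $\nu_1=(2\nu+\beta)/(1+\beta)$. The table evaluates these exponents by (4). The values of α are those that [1] uses in its simulations of the single-integral observer.

| $n$ | α | β | ν | $\nu_1$ |
|---|---|---|---|---|
| 3 | 0.8 | 5/7 | 2/9 | 73/108 |
| 3 | 0.9 | 5/6 | 26/77 | 697/847 |
| 4 | 0.8 | 3/4 | 3/35 | 129/245 |
| 4 | 0.9 | 11/13 | 29/120 | 1037/1440 |

For $f=B\sin\Omega t$, we have $\Lambda=2\Gamma(1+\beta)\cos(\pi\beta/2)B\Omega^{-\beta}$. With $n=3$, $\alpha=0.8$, unit gains and $a=\cos t$, this gives $\Lambda\approx0.79$ and $D\approx1.59$. The leading terms are then approximately

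$$\mathcal E_2\approx0.58\,\varepsilon^{-2/9},\qquad \mathcal E_1\approx0.48\,\varepsilon^{-73/108}.$$

These are evaluations of the asymptotic formulas, not simulations, and no accuracy is claimed at moderate ε.

As α → 1, the exponent ν tends to 1/2, while the factor $\cos(\pi\beta/2)$ tends to zero. This explains why the linear observer shows no trace of the effect.

## 6. Conclusions

For a smooth periodic input, the worst steady-state error of the first integral in (1) tends to zero with ε for all positive gains if and only if $\alpha<1/2$ in order three, and $\alpha<1-1/\sqrt{13}$ in order four. Above these thresholds, both integral errors diverge with the leading terms of Theorem 1, although the unforced observer is globally finite-time stable. Two questions are left open: the size of the double-integral error at and below the threshold, and the stability of locked solutions beyond the third-order sinusoidal case.
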